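# Impulse Control of Standard Brownian Motion: General Discounting and Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Brownian motion is controlled by upward and downward impulses, each direction having its own fixed and proportional costs. The running cost is convex and tends to infinity in both directions. We prove that a time-dependent band policy is optimal for every nonincreasing, right-continuous and integrable discount function, and hence for every finite horizon. For symmetric costs and log-concave discounting, the trigger and target levels can be taken nondecreasing in time. For quadratic running cost, symmetric positive impulse costs and exponential discounting, we find the exact exponential rate at which the finite-horizon target approaches the stationary one. For every nonzero drift, we give a finite-horizon problem in which no band policy is optimal.

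**Keywords:** Impulse control · Band policy · General discount function · Finite horizon · K-convexity

## 1 Introduction

A controller who pays a fixed charge for each intervention would like a simple rule: wait while the state lies in an interval, and reset it to one of two targets when it leaves. Helmes, Stockbridge and Zhu [6, Theorem 10] prove that such a band policy is optimal for standard Brownian motion. They assume quadratic running cost, symmetric impulse costs, exponential discounting and an infinite horizon. Theorem 7 below relaxes all four assumptions. It allows convex running costs and asymmetric impulse costs whose present values are nonincreasing in time, subject to the bounds in Condition 1. Theorems 10 and 11 describe how the band moves in symmetric models, and Theorem 12 shows that zero drift is essential.

The strongest band theorem for Brownian motion that we know of is due to Dai and Yao [4], following [3,5]. It permits drift and convex running costs, but it treats the stationary problem, in which the free boundary equation is an ordinary differential equation. For finite horizons in discrete time, Neave [9] showed that two-sided band policies need not be optimal. He proved their optimality for symmetric losses, equal fixed costs and no proportional costs, under a shape condition on the densities. Chen and Simchi-Levi [2] describe the more complicated policies of the general case.

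We use a lattice approximation in the manner of [8], together with Scarf's K-convexity [10]. The condition that discounted fixed costs do not increase is familiar from Veinott [11]. The new point is that monotonicity in time makes the value function convex at the minimum of the running cost. This separates the effects of upward and downward impulses and lets two one-sided forms of K-convexity propagate together. The reflection arguments of Sect. 3 are related to the couplings for fixed jump boundaries in [1,7].

Let $W$ be a standard Brownian motion with natural filtration $\{\mathcal F_s\}$. A policy $(\tau,Y)$ started at $(t,x)$ consists of stopping times $\tau_k\ge t$ and nonzero $\mathcal F_{\tau_k}$-measurable impulses $Y_k$. The times tend to infinity and are strictly increasing while finite. The state is
$$X(s)=x+W(s)-W(t)+\sum_k I_{\{\tau_k\le s\}}Y_k,\qquad X(t-)=x .$$
All costs are present values at time $0$. An impulse $\xi$ at time $s$ costs
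$$c_1(s,\xi)=\begin{cases}k_1^u(s)+k_2^u(s)\,\xi,&\xi>0,\\ k_1^d(s)+k_2^d(s)\,|\xi|,&\xi<0,\end{cases}$$
and $c_1(s,0)=0$. We minimize
$$J(\tau,Y;t,x)=\mathbb E\Big[\int_t^\infty c_0(s,X(s))\,ds+\sum_k I_{\{\tau_k<\infty\}}c_1(\tau_k,Y_k)\Big].\tag{1}$$
A policy is *admissible* if $J$ is finite. Two nonzero impulses cost strictly more than their sum, so nothing is lost by excluding simultaneous impulses.

**Condition 1.** *There are a nonincreasing, right-continuous, integrable function $D\ge0$ with $D(0)>0$, constants $\kappa,C_0>0$ and a locally bounded function $\bar c$ such that:*

*(a) $c_0(t,\cdot)$ is convex and $c_0(t,0)=0$;*

*(b) $c_0(\cdot,x)$, $k_i^u$ and $k_i^d$ are nonnegative, nonincreasing and right-continuous;*

*(c) $k_1^u,k_1^d\ge\kappa D$, $\;k_i^u,k_i^d\le C_0D$ for $i=1,2$, and $D(t)(\kappa|x|-C_0)\le c_0(t,x)\le D(t)\bar c(x)$.*

This condition is assumed throughout. The horizon is $T=\sup\{t:D(t)>0\}\le\infty$. The main example is
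$$c_0(t,x)=D(t)f(x),\qquad k_i^u(t)=D(t)k_i^u,\qquad k_i^d(t)=D(t)k_i^d,\tag{2}$$
where $f\ge0$ is convex, $f(0)=0$, $f(\pm\infty)=\infty$, the fixed costs are positive and the proportional costs are nonnegative. For non-exponential $D$, this is the problem with commitment.

A *band policy* is given by Borel triggers $y_-<y_+$ on $[0,T)$, possibly infinite, and Borel targets $z_\pm(t)\in(y_-(t),y_+(t))$, defined where the corresponding trigger is finite. The set $O=\{(t,x):y_-(t)<x<y_+(t)\}$ must be relatively open in $[0,T)\times\mathbb R$. The policy waits in $O$, jumps to $z_+(t)$ from $x\ge y_+(t)$, and jumps to $z_-(t)$ from $x\le y_-(t)$. It makes no impulses from time $T$ on.

## 2 Lattice Problem and Band Structure

We first solve a control problem for a random walk. Let $h=2/(2m+1)$ with $m\ge1$ an integer, and set
$$\mathbb L=h(\mathbb Z+\tfrac12),\qquad \delta=h^2/2,\qquad t_n=n\delta,\qquad D_n=D(t_n).$$
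Note that $\pm1\in\mathbb L$. Edges of $\mathbb L$ are labelled by their midpoints $e\in h\mathbb Z$. For $v:\mathbb L\to\mathbb R$, let $v'(e)$ be the slope on the edge $e$, and put
$$\Delta v(x)=v(x+h)-2v(x)+v(x-h),\qquad Pv=v+\tfrac14\Delta v .$$

Let $N$ be the first index with $t_N\ge T\wedge h^{-1}$. For $n\ge N$ set $f_n=V_n=0$. For $n<N$ set $f_n(x)=c_0(t_n,x-\operatorname{sgn}(x)h/2)$, which is convex on $\mathbb L$ and vanishes at $\pm h/2$, and define
$$G_n=\delta f_n+PV_{n+1},\qquad V_n(x)=\inf_{x'\in\mathbb L}\,[G_n(x')+c_1(t_n,x'-x)].\tag{3}$$

### 2.1 Basic Estimates

Backward induction and subadditivity of $c_1$ give
$$0\le V_{n+1}\le V_n\le G_n,\qquad V_n(x)\le V_n(x')+c_1(t_n,x'-x).\tag{4}$$
Averaging the last inequality for $V_{n+1}$ yields
$$G_n(x)\le G_n(x')+c_1(t_n,x'-x)\quad\text{whenever } f_n(x)\le f_n(x').\tag{5}$$
Also $V_n\le\delta f_n+PV_{n+1}\le\delta f_n+PV_n$, so
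$$\Delta V_n\ge-2h^2f_n .\tag{6}$$

**Lemma 2.** *The following hold with constants independent of $h$ and of the time indices.*

*(a) $V_n(x)\le C\big(D_n(1+|x|)+\int_{t_n}^\infty D\big)$.*

*(b) $|V_n'(e)|\le C_RD_n$ for $|e|\le R$.*

*(c) $V_n(x)-V_l(x)\le C_RD_n\sqrt{t_l-t_n}$ for $|x|\le R$ and $0\le t_l-t_n\le1$.*

*Proof.* Choose $C$ with $f_n\le CD_n$ on $[-1,1]$ and $c_1(t_n,\pm1)\le CD_n/2$. Backward induction gives
$$V_n(x)\le C\Big(D_nx^2+2\delta\sum_{j\ge n}D_j\Big),\qquad |x|\le1 .$$
For $|x|<1$ the induction step uses $V_n\le G_n$ and $P(x^2)=x^2+\delta$. For $x=\pm1$ it uses (4) with $x'=\pm h/2$. Another application of (4) proves (a).

On bounded intervals, (4) bounds the oscillation of $V_n$ by a multiple of $D_n$, and (6) shows that adding a multiple of $D_nx^2$ makes $V_n$ convex. This proves (b).

For (c), average the inequality $V_j-V_{j+1}\le\delta f_j+\frac14\Delta V_{j+1}$ over $\eta/h$ consecutive lattice points starting at $x$, where $\eta\le3$. The second differences telescope. Summing over $n\le j<l$ and using (b),
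$$V_n(x)-V_l(x)\le C_RD_n\big(\eta+(t_l-t_n)(1+1/\eta)\big).$$
For $l>n$, take $\eta=h\lceil\sqrt{t_l-t_n}/h\rceil$. □

### 2.2 Solution on the Lattice

Call $x$ a *concave point* of $v$ if $\Delta v(x)<0$. Let $\ell_e^v$ be the affine function that agrees with $v$ at both ends of the edge $e$. We propagate two properties.

**(S)** The points $\pm h/2$ are not concave. At each concave point $x>0$, $v'(x+h/2)\ge0$. At each concave point $x<0$, $v'(x-h/2)\le0$.

**(K$_n$)** If $v'(e)\ge0$, then $v+k_1^d(t_n)\ge\ell^v_e$ to the left of $e$. If $v'(e)\le0$, then $v+k_1^u(t_n)\ge\ell^v_e$ to the right of $e$.

Moving to the right one edge at a time shows that, under (S),
$$\text{if } v'(e)>0,\ \text{ or if } v'(e)\ge0 \text{ and } e\ge0,\ \text{ then } v'\ge0\text{ on }[e,\infty).\tag{7}$$
Condition 1 is invariant under $x\mapsto-x$ with the two directions exchanged. We therefore prove only one of each pair of mirror statements.

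**Proposition 3.** *For $n<N$, both $G_n$ and $V_n$ satisfy (S) and (K$_n$). There are $y_n^-\le-3h/2$ and $y_n^+\ge3h/2$ in $\mathbb L\cup\{\pm\infty\}$ such that $V_n=G_n$ on $(y_n^-,y_n^+)$. With $H(x)=G_n(x)-k_2^d(t_n)x$,*
$$V_n(x)-k_2^d(t_n)x=k_1^d(t_n)+\inf H<H(x)\qquad\text{for }x\ge y_n^+ .\tag{8}$$
*Moreover, $V_n'\le\max(G_n',0)$. The mirror statements also hold.*

*Proof.* Assume that $V_{n+1}$ satisfies (S) and (K$_{n+1}$), as $V_N=0$ does. It then satisfies (K$_n$). Write $G=G_n$ and $k_i=k_i^d(t_n)$.

*Step 1: $G$ satisfies (S).* By (5), $G=V_n$ at $\pm h/2$. Since $G\ge V_n$, (6) shows that these points are not concave for $G$.

Let $x\ge3h/2$ be a concave point of $G$. It is also one of $PV_{n+1}$, because $f_n$ is convex. If $u_0,\dots,u_3$ are the slopes of $V_{n+1}$ on the edges $x-3h/2,\dots,x+3h/2$, this means
$$u_0+u_1>u_2+u_3 .$$
Suppose $u_1<0$. By (S), neither $x-h$ nor $x$ is concave for $V_{n+1}$, so $u_0\le u_1\le u_2$. Hence $u_3<u_0\le u_2$ and $u_3<0$, which violates (S) at $x+h$. Thus $u_1\ge0$, and (7) gives
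$$V_{n+1}'\ge0\quad\text{on }[x-h/2,\infty).\tag{9}$$
In particular $G'(x+h/2)\ge0$.

*Step 2: $G$ satisfies (K$_n$).* Let $G'(e)\ge0$. If $G'\le G'(e)$ to the left of $e$, then $G\ge\ell_e^G$ there.

Otherwise $G'(e')>G'(e)$ for some $e'<e$. The first concave point $x$ to the right of $e'$ lies to the left of $e$ and has positive left slope. By (S), $x\ge3h/2$. By (9), property (K$_n$) of $V_{n+1}$ applies on the three edges $e-h,e,e+h$. Averaging the three translated inequalities with weights $\frac14,\frac12,\frac14$ gives $PV_{n+1}+k_1\ge\ell_e^{PV_{n+1}}$ to the left of $e$. Now add $\delta f_n\ge\ell_e^{\delta f_n}$.

*Step 3: the band.* Call $x$ *active* if $H(x)>H(x')+k_1$ for some $x'<x$. By (5), an active point satisfies $x\ge3h/2$. Since $G(x)>G(x')$, (7) gives $G'\ge0$ to the right of $x$. If $e>x$ were the first edge with $H'(e)<0$, then (K$_n$) would give
$$H(x')+k_1\ge\ell_e^H(x')>H(e-h/2)\ge H(x),$$
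a contradiction. So $H$ is nondecreasing on $[x,\infty)$, and the active points form a half-line $[y_n^+,\infty)$, possibly empty.

By (5), upward impulses gain nothing at positive points. This proves (8). If $y_n^+$ is finite, we also have $H(y_n^+-h)\le k_1+\inf H$. Define $y_n^-$ by reflection. Then $V_n=G$ between the two thresholds.

Consequently there are three kinds of edges:

- On *right* edges $e\ge y_n^+-h/2$, we have $k_2\le V_n'\le G'$.
- On *left* edges $e\le y_n^-+h/2$, we have $G'\le V_n'\le-k_2^u(t_n)$.
- On the remaining *middle* edges, $V_n=G$ at both ends.

In each case $V_n'\le\max(G',0)$.

*Step 4: $V_n$ satisfies (S) and (K$_n$).* The points $\pm h/2$ are covered by (6). At any $x>0$, either the next edge is a right edge or both adjacent edges are middle edges. This gives (S).

Let $V_n'(e)\ge0$. If $e$ is a right edge, (K$_n$) follows from (4) and $V_n'(e)\ge k_2$. If $e$ is a left edge, then $V_n'(e)=0$ and $V_n$ is nonincreasing up to $e$, which suffices. If $e$ is a middle edge, the inequality is inherited from $G$ at points above $y_n^-$. It extends to the other points because $V_n-\ell_e^{V_n}$ is nonincreasing on $(-\infty,y_n^-+h]$. □

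**Lemma 4.** *There is $R_*$, independent of $h$ and $n$, such that $V_n$ is nonincreasing on $(-\infty,-R_*]$ and nondecreasing on $[R_*,\infty)$.*

*Proof.* By convexity and Condition 1(c), there is $R_0\ge2$ such that $f_n'\le-\kappa D_n/2$ on $(-\infty,-R_0]$ for all $n<N$. Let $\Phi(e)=\frac\kappa2((e+R_*)^+)^2$. By Lemma 2(b), we can fix $R_*$ so large that $V_n'\le D_n\Phi$ on $[-R_0,0]$ for all $n$.

Suppose $V_{n+1}'\le D_{n+1}\Phi$ on $(-\infty,0]$. Since $P\Phi\le\Phi+\kappa\delta/2$, we get $G_n'\le D_n\Phi$ on $(-\infty,-R_0]$. Proposition 3 gives the same bound for $V_n'$. By induction $V_n'\le D_n\Phi$ on $(-\infty,0]$, and $\Phi$ vanishes on $(-\infty,-R_*]$. □

### 2.3 Passage to the Limit

Interpolate $V_n(x)$ linearly in each variable. By Lemma 2, a subsequence converges locally uniformly as $h\to0$ to a continuous function $V$ on $[0,\infty)\times\mathbb R$. This function is nonincreasing in $t$, vanishes for $t\ge T$ and has the monotonicity of Lemma 4. Approximating $t$ by $t_n\ge t$ gives
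$$0\le V(t,x)\le C\Big(D(t)(1+|x|)+\int_t^\infty D\Big),\tag{10}$$
$$V(t,x)\le V(t,x')+c_1(t,x'-x).\tag{11}$$
Define
$$\mathcal C=\Big\{(t,x):t<T,\ V(t,x)<\inf_{x'\ne x}[V(t,x')+c_1(t,x'-x)]\Big\}.$$

**Proposition 5.** *The set $\mathcal C$ is relatively open, and*
$$V_t+\tfrac12V_{xx}+c_0\ge0\tag{12}$$
*in distributions on $\{t>0\}$, with equality on $\mathcal C\cap\{t>0\}$. Moreover, $\mathcal C$ is the waiting set of a band policy whose impulses give equality in (11) and whose targets satisfy $z_+\ge-R_*$ and $z_-\le R_*$.*

*Proof.* Inequality (12) follows from $V_n\le G_n$ by summation by parts against nonnegative test functions. The Riemann sums involving $c_0$ converge because $c_0$ is monotone in time and locally Lipschitz in space.

Fix $(t,x)\in\mathcal C$. By Lemma 4, near $x$ the infima over $x'$ may be restricted to a fixed compact interval, both for $V$ and for $V_n$. By right-continuity, the strict inequality defining $\mathcal C$ persists when $c_1(t,\cdot)$ is replaced by $c_1(t',\cdot)$ for some $t'\in(t,T)$. Costs before $t'$ are at least those at $t'$. Hence the inequality holds with a uniform margin near $(t,x)$, both for $V$ and, when $h$ is small, for $V_n$. Thus $\mathcal C$ is open, and $V_n=G_n$ near $(t,x)$. This gives equality in (12).

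Next let $x'<x<x''$ with $V(t,x')<V(t,x)$, and let $p$ be the chord slope of $V(t,\cdot)$ on $[x,x'']$. We claim that
$$V(t,x')+k_1^d(t)\ge V(t,x)-p\,(x-x').\tag{13}$$
It suffices to prove this for $V_n$ and lattice points. Choose $w\in[x,x'')$ maximizing $V_n(w)-pw$ over $[x,x'']$. Then $0\le V_n'(w+h/2)\le p$, the first inequality coming from (7). Property (K$_n$) now gives
$$V_n(x')+k_1^d(t_n)\ge V_n(w)-p(w-x')\ge V_n(x)-p(x-x').$$

Fix $t<T$ and put $H(x)=V(t,x)-k_2^d(t)x$. Off $\mathcal C$, the infimum over $x'\ne x$ is attained, by Lemma 4 and positivity of the fixed costs. Suppose it is attained at $x'<x$, so that $H(x)=H(x')+k_1^d(t)$. For $x''>x$, (13) gives $H(x'')\ge H(x)$, while (11) gives the reverse inequality. By (11) again, $x'$ is a global minimizer of $H$.

Thus the points where a downward impulse gives equality in (11) form a closed half-line $[y_+(t),\infty)$, possibly empty, on which $H=k_1^d(t)+\min H$. When it is nonempty, let $z_+(t)$ be the largest minimizer of $H$. Lemma 4 gives $z_+(t)\ge-R_*$. Define $y_-$ and $z_-$ by reflection. These functions are Borel, since their level sets can be described by infima and suprema over rational $x$.

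Finally, the targets lie in $\mathcal C$. Otherwise two successive nonzero impulses would each give equality in (11), and their sum would violate it. □

### 2.4 Optimality Among All Admissible Policies

Inequalities (11) and (12) are time-dependent versions of the dual constraints in [6]. We now use them without assuming that $V$ is differentiable.

**Proposition 6.** *(a) Every admissible policy satisfies $J(\tau,Y;t,x)\ge V(t,x)$.*

*(b) Consider a band policy with $z_+\ge-R_*$ and $z_-\le R_*$. Suppose that its impulses give equality in (11), and that equality holds in (12) on $O\cap\{t>0\}$. Then it is admissible and has cost $V(t,x)$ from every $(t,x)$ with $t<T$.*

*Proof.* Let $B(s)=x+W(s)-W(t)$. Mollify $V$ with a kernel supported forward in time, apply Itô's formula up to an exit time from a compact set, and remove the mollification. Removing the localization by (10) and monotone convergence gives
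$$V(t,x)\le\mathbb E\Big[\int_t^\sigma c_0(s,B(s))\,ds+V(\sigma,B(\sigma))\Big]\tag{14}$$
for bounded stopping times $\sigma\ge t$. In case (b), equality holds if $(s,B(s))$ remains in a compact subset of $O$ up to time $\sigma$.

(a) Let $t<T$. Take $S=T$ if $T<\infty$, and any finite $S>t$ otherwise. Put $\sigma_0=t$ and $x_0=x$, and for $k\ge1$ put $\sigma_k=\tau_k\wedge S$ and $x_k=X(\sigma_k)$. Define
$$Z_k=I_{\{\sigma_k<S\}}\Big[V(\sigma_{k+1},X(\sigma_{k+1}-))-V(\sigma_k,x_k)+\int_{\sigma_k}^{\sigma_{k+1}}c_0(s,X(s))\,ds\Big].$$
Monotonicity in time and (11) give
$$Z_k^+\le I_{\{\sigma_k<S\}}C_0D(\sigma_k)\big(2+|W(\sigma_{k+1})-W(\sigma_k)|^2\big)+\int_{\sigma_k}^{\sigma_{k+1}}c_0(s,X(s))\,ds .$$
Since $\kappa\,\mathbb E\sum_{\tau_k<S} D(\tau_k)\le J$, we have $\sum_k\mathbb EZ_k^+<\infty$. By (14) and the strong Markov property, $\mathbb E[Z_k\mid\mathcal F_{\sigma_k}]\ge0$. Hence $\sum Z_k$ converges in $L^1$ and has nonnegative mean. Telescoping and using (11) at the impulses,
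$$V(t,x)\le J(\tau,Y;t,x)+\mathbb E\,V(S,X(S-)).$$
The last term is zero if $T<\infty$. If $T=\infty$, Condition 1(c) gives $\int_t^\infty D(s)(1+\mathbb E|X(s-)|)\,ds<\infty$. By (10), the last term then has limit inferior zero as $S\to\infty$.

(b) Exhaust $O$ by compact sets and apply Fatou's lemma to the equality in (14). Iterating over the impulses shows that the expected cost up to and including the $k$th impulse is at most $V(t,x)$, for every $k$. The fixed costs therefore prevent the impulse times from accumulating before $T$.

Upward impulses never end above $R_*$, and downward impulses never end below $-R_*$. Hence
$$|X(s)|\le\max(|x|,R_*)+2\sup_{t\le r\le s}|W(r)-W(t)|.\tag{15}$$
If $T<\infty$, each path is thus bounded on $[t,T)$. By Lemma 2(c), on a bounded interval we have $V(s,\cdot)\le C_RD(s)\sqrt{T-s}<\kappa D(s)$ for $s$ near $T$. No impulse from such a point gives equality in (11). So the impulses do not accumulate at $T$ either. The policy is admissible with $J\le V$, and (a) gives equality. □

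Propositions 5 and 6 together prove the main result.

**Theorem 7.** *Under Condition 1, the value function of (1) is the continuous function $V$. There is a band policy which is optimal among all admissible policies, simultaneously for all initial states $(t,x)\in[0,T)\times\mathbb R$.*

For the costs (2) with $D(t)=e^{-\alpha t}$, the function $e^{\alpha t}V(t,x)$ does not depend on $t$. The band is then constant, and the model of [6] is a special case.

## 3 Symmetric Costs and Motion of the Band

**Condition 8.** *The costs have the form (2), $f$ is even, $k_i^u=k_i^d=k_i$ for $i=1,2$, and $\log D$ is concave on $[0,T)$.*

This covers exponential discounting with any horizon. It implies that $D$ is continuous on $[0,T)$.

### 3.1 Monotonicity

Return to the lattice and set $v_n=V_n/D_n$ and $g_n=G_n/D_n$ for $n<N$, with $v_N=g_N=0$. These functions are even, and
$$g_n=\delta f^h+\beta_nPv_{n+1}.$$
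Here $f^h=f_n/D_n$ does not depend on $n$, $\beta_n=D_{n+1}/D_n$ for $n\le N-2$, and $\beta_{N-1}=0$. The sequence $\beta_n$ is nonincreasing. By (7) and evenness, $v_n$ is nondecreasing on the positive lattice points.

Put $H_n(x)=g_n(x)-k_2x$ and $y_n=y_n^+$, with $y_N=\infty$. If $y_n<\infty$, then (8) and evenness show that $H_n$ attains its global minimum in $(0,y_n)$. Let $z_n$ be its smallest positive minimizer. If $y_n=\infty$, set $z_n=\infty$. Write $b_n=y_n+z_n$.

Let $\Gamma(b)$ be the cone of even functions $q$ on $\mathbb L$ such that
$$q(x)\le q(x')\quad\text{whenever } 0<x\le x' \text{ and } x+x'\le b .$$
Let $\Gamma^+(b)$ consist of those $q\in\Gamma(b)$ which attain their minimum at $h/2$.

**Proposition 9.** *Under Condition 8, for $n<N$ we have $y_n\le y_{n+1}$, $z_n\le z_{n+1}$ and $v_n-v_{n+1}\in\Gamma^+(b_n)$. Also $\Delta v_n\ge0$ on $[-z_n,z_n]$.*

*Proof.* First, $P$ maps $\Gamma^+(b)$ into $\Gamma(b)$. Indeed, for $0<x<x'$ with $x+x'\le b$,
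$$Pq(x')-Pq(x)=\tfrac12[q(x')-q(x)]+\tfrac14[q(x'+h)-q(x-h)]+\tfrac14[q(x'-h)-q(x+h)].$$
The first two brackets are nonnegative; when $x=h/2$, use the minimality of $q(-h/2)$. The third is nonnegative unless $x'=x+h$, in which case the first absorbs it.

We argue by backward induction. The function $p=g_n-g_{n+1}$ equals $\delta f^h$ if $n=N-1$. Otherwise
$$p=(\beta_n-\beta_{n+1})Pv_{n+1}+\beta_{n+1}P(v_{n+1}-v_{n+2}).$$
In both cases $p\in\Gamma(b_{n+1})$.

The threshold inequalities are trivial if $y_{n+1}=\infty$. Otherwise write $y=y_{n+1}$ and $z=z_{n+1}$. Since $p\ge p(z)$ on $[z,y]$,
$$H_n(x)-H_n(z)\ge H_{n+1}(x)-H_{n+1}(z)\ge0,\qquad z\le x\le y .$$
At $x=y$ the middle expression exceeds $k_1$, so $y$ is active at time $n$ and $y_n\le y$. Then $z_n<y$, and the same display forces $z_n\le z$.

Let $q=v_n-v_{n+1}$. Then $q=p$ on $(0,y_n)$, so the required inequalities $q(x)\le q(x')$ hold when $x'<y_n$. When $x'\ge y_n$, they are required only for points $x\le z_n$. For these, (8) and (3) give
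$$q(x')\ge[k_1+H_n(z_n)]-[k_1+H_{n+1}(z_n)]=p(z_n)\ge p(x)=q(x).$$

Finally, if $|x|<z_n$, then $\Delta v_n(x)=\delta\Delta f^h(x)+\beta_nP\Delta v_{n+1}(x)\ge0$, because $z_n\le z_{n+1}$. If $z_n$ is finite, it is a local minimizer of $v_n(x)-k_2x$, so $\Delta v_n(\pm z_n)\ge0$ as well. □

**Theorem 10.** *Under Condition 8, there is an optimal band policy with $y_\pm=\pm y$ and $z_\pm=\pm z$, where $y$ is nondecreasing and $z\ge0$ is nondecreasing on $\{y<\infty\}$.*

*If $f(x)=x^2$, these functions are finite and continuous on $[0,T)$. In that case $[y(t),\infty)$ is the largest half-line of this form on which $V(t,\cdot)$ is affine, and $z(t)$ is the smallest nonnegative minimizer of $H(t,x)=V(t,x)-D(t)k_2x$.*

*Proof.* By Helly's theorem, along a further subsequence $y_{\lceil t/\delta\rceil}$ and $z_{\lceil t/\delta\rceil}$ converge pointwise to nondecreasing functions with values in $[0,\infty]$. Let $y,z$ be their left-continuous versions on $(0,T)$, extended to $0$ by right limits. Passing to the limit in (8), and then taking one-sided limits in $t$, gives
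$$H(t,x)=D(t)k_1+H(t,z(t)),\qquad x\ge y(t).\tag{16}$$
In particular $z(t)<y(t)$ when $y(t)$ is finite.

The set $\{|x|<y(t)\}$ is relatively open. Near each of its points with $t>0$, we have $V_n=G_n$ for small $h$. So equality holds there in (12), and Proposition 6(b) proves optimality.

Now let $f(x)=x^2$. If $y(t)=\infty$, the policy never acts after $t$. Then $V(t,x)\ge x^2\int_t^TD$, contradicting (10).

Fix $t<t'<T$. The function $V(s,x)-\int_s^{t'}D(r)(x^2+r-s)\,dr$ solves the backward heat equation for $t<s<t'$ and $|x|<y(t+)$, and is continuous up to $s=t$. Hence $H(t,\cdot)$ is real analytic on $(-y(t+),y(t+))$. Equation (16) also holds with $y(t+),z(t+)$. Thus $H(t,\cdot)$ is nonconstant on this interval, and so on each of its subintervals.

But $H(t,\cdot)$ is constant on $[y(t),y(t+)]$. It is also constant on $[z(t),z(t+)]$: it is convex on $[0,z(t+)]$ by Proposition 9, and both endpoints are minimizers by (11) and (16). Both intervals are therefore single points. The same argument gives the two characterizations. □

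### 3.2 Convergence to the Stationary Band

Take $f(x)=x^2$, $k_2>0$ and $D(t)=e^{-\alpha t}I_{\{t<T\}}$ with $\alpha>0$. Then $e^{\alpha t}V(t,x)=v(T-t,x)$, where $v(\theta,\cdot)$ is the value for horizon $\theta$. By Theorem 10, the trigger and target depend only on $\theta=T-t$. Denote them by $y_\theta$ and $z_\theta$.

For $T=\infty$ we use [6, Proposition 5 and Theorems 6 and 10]. There are $0<z_*<y_*$ and $F_*<0$ such that the even value function $\widehat V$ satisfies
$$\widehat V(x)=\frac{\alpha x^2+1}{\alpha^2}+F_*\cosh(\sqrt{2\alpha}\,x),\qquad |x|\le y_* .$$
It is affine with slope $k_2$ on $[y_*,\infty)$, and $\widehat V'(z_*)=\widehat V'(y_*)=k_2$. Since $\widehat V'$ is strictly concave on $[0,y_*]$, we have $\widehat V''(z_*)>0$, and $z_*$ is the unique minimizer of $\widehat V(x)-k_2x$.

**Theorem 11.** *In this model, $y_\theta\downarrow y_*$ and $z_\theta\downarrow z_*$ as $\theta\to\infty$, and*
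$$\lim_{\theta\to\infty}\frac1\theta\log(z_\theta-z_*)=-\alpha-\frac{2\pi^2}{(y_*+z_*)^2}.$$

*Proof.* Follow the optimal policy for horizon $\theta$ by the stationary policy. This gives $0\le\widehat V(x)-v(\theta,x)\le e^{-\alpha\theta}\mathbb E\widehat V(X(\theta))$. By (15), $v(\theta,\cdot)\to\widehat V$ locally uniformly.

Let $y_\infty,z_\infty$ be the monotone limits. Then $\widehat V$ is affine on $[y_\infty,\infty)$ and solves $\frac12\widehat V''-\alpha\widehat V+x^2=0$ on $(-y_\infty,y_\infty)$. Hence $y_\infty=y_*$. Also $z_\infty$ minimizes $\widehat V(x)-k_2x$, so $z_\infty=z_*$.

Put $b_*=y_*+z_*$ and $Q(\theta,x)=e^{\alpha\theta}(\widehat V(x)-v(\theta,x))$. This function is even in $x$ and solves $Q_\theta=\frac12Q_{xx}$ for $\theta>0$ and $|x|<y_*$. For large $\theta$,
$$Q_x(\theta,z_\theta)=e^{\alpha\theta}\big(\widehat V'(z_\theta)-k_2\big),\tag{17}$$
which lies between positive multiples of $e^{\alpha\theta}(z_\theta-z_*)$.

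*Lower bound.* Sum the increments in Proposition 9 and pass to the limit. For $\theta'>\theta$, the function $v(\theta',\cdot)-v(\theta,\cdot)$ is nondecreasing on $[0,b_*/2]$. Letting $\theta'\to\infty$, we see that $Q_x$ is a nonnegative solution of the heat equation on $(0,b_*/2)$. It is not identically zero for small $\theta$, because $Q(0,\cdot)=\widehat V$. Since $0<z_*<b_*/2$, comparison with the Dirichlet heat flow on this interval gives, for some $c>0$ and all large $\theta$,
$$Q_x(\theta,z_\theta)\ge c\,e^{-2\pi^2\theta/b_*^2}.$$

*Upper bound.* Fix $b>b_*$, and choose $\theta_0$ with $\bar b=y_{\theta_0}+z_{\theta_0}<\min(b,2y_*)$. Let $\varphi(x)=-\cos(2\pi x/b)$ and $\lambda=2\pi^2/b^2$. On the triangle $0\le x\le x'$, $x+x'\le\bar b$,
$$\varphi(x')-\varphi(x)=2\sin\frac{\pi(x'+x)}b\,\sin\frac{\pi(x'-x)}b\ge c\,(x'^2-x^2).$$
The function $Q(\theta_0,\cdot)$ is continuous and even, and it is smooth near $[-\bar b/2,\bar b/2]$. So there is a constant $A$ with $Q(\theta_0,x')-Q(\theta_0,x)\le A[\varphi(x')-\varphi(x)]$ on the triangle.

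Let $\theta>\theta_0$ and $x=z_\theta<x'<y_\theta$. Let $X=x+W+L$ be Brownian motion reflected at zero, with regulator $L$. Let $X'$ be the optimally controlled process for horizon $\theta$, started at $x'$ and driven by $-W$. Stop both at time $\rho$, the earlier of their meeting time and $\theta-\theta_0$. Up to time $\rho$,
$$0\le X(t)\le X'(t),\qquad X(t)+X'(t)\le y_{\theta-t}+z_{\theta-t}.$$
Indeed, the last bound is nondecreasing in $t$. Between impulses the sum increases only when $X=0$, and it is then at most $y_{\theta-t}$. When $X'$ reaches $y_{\theta-t}$, we have $X\le z_{\theta-t}$, so the impulse preserves the order.

Since $X\le\bar b/2<y_*$, the stopped process $Q(\theta-t,X(t))$ is a martingale. The stopped process $Q(\theta-t,X'(t))$ is a submartingale. Between impulses this follows from (14) for $\widehat V$ and the corresponding equality for $v$. At an impulse, $v$ falls by exactly the impulse cost and $\widehat V$ by at most that cost.

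Finally, $e^{\lambda t}[\varphi(X'(t))-\varphi(X(t))]$ is a supermartingale, because $\frac12\varphi''=-\lambda\varphi$, $\varphi'(0)=0$ and $\varphi(z_{\theta-t})\le\varphi(y_{\theta-t})$. The differences vanish when the processes meet, so
$$Q(\theta,x')-Q(\theta,x)\le A\,\mathbb E[\varphi(X'(\rho))-\varphi(X(\rho))]\le Ae^{-\lambda(\theta-\theta_0)}[\varphi(x')-\varphi(x)].$$
Divide by $x'-x$ and let $x'\downarrow x$ to obtain $Q_x(\theta,z_\theta)\le Ce^{-\lambda\theta}$. Since $b>b_*$ was arbitrary, (17) completes the proof. □

## 4 Failure of Band Policies Under Drift

With quadratic running cost, positive impulse costs and exponential discounting, an infinite-horizon band policy is optimal for any drift [4]. This does not extend to finite horizons.

**Theorem 12.** *Let $\mu\ne0$ and replace $W(t)$ by $\mu t+W(t)$. There are $\alpha>0$, $T<\infty$ and positive constants $k_i^u,k_i^d$ with the following property. For the costs (2) with $f(x)=x^2$ and $D(t)=e^{-\alpha t}I_{\{t<T\}}$, no band policy is optimal from all initial states $(t,x)$.*

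*Proof.* For $\varepsilon>0$ and $\Lambda=(\mu\varepsilon)^{-2}$, the process $X(\Lambda t)/(\mu\Lambda)$ has drift $1$ and volatility $\varepsilon$. This change preserves band policies and the form of the costs. It therefore suffices to treat the rescaled model for small $\varepsilon$, with
$$k_1^d=4,\qquad k_1^u=\tfrac14,\qquad k_2^u=k_2^d=\alpha=\varepsilon,\qquad T=4+\eta,\qquad \eta=\tfrac1{20}.$$

Write a controlled path started at time $t$ as $X=X^0+\varepsilon B$, where $B=W-W(t)$. Define its *reduced cost* to be $\int_t^T(X^0)^2ds$ plus its undiscounted fixed costs. Since $X^2\ge(1-\varepsilon)(X^0)^2-\varepsilon B^2$, every policy satisfies
$$J\ge e^{-\varepsilon T}(1-\varepsilon)\,\mathbb E[\text{reduced cost}]-\varepsilon T^2/2 .\tag{18}$$
For the deterministic schedules used below, $J$ converges to the reduced cost as $\varepsilon\to0$, uniformly in $t\in[0,\eta]$.

A path $X^0$ with $n$ downward impulses has occupation density at most $n+1$. Over a period of length $\theta\ge4$, its running and downward costs therefore total at least
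$$4n+\frac{\theta^3}{12(n+1)^2}\ge\frac{16}3 .\tag{19}$$

Let $t\in[0,\eta]$. By (19), acting immediately leads to reduced cost at least $\frac{16}3+\frac14$. From $x=-2$, never acting costs at most $(8+(2+\eta)^3)/3<\frac{16}3+0.21$. From $x=-1$, a single impulse of size $-2$ at time $t+2$ gives cost less than $\frac{16}3+0.06$. So for small $\varepsilon$, a band policy that is optimal from all states must wait at both points. It then waits throughout $[0,\eta]\times[-2,-1]$.

Start this policy at $(0,-\frac32-\eta)$. With probability tending to one, it makes no impulse during $[0,\eta]$. On that event $X^0$ accrues cost at least $9\eta/4$ and reaches $-\frac32$ with four time units left. Its remaining reduced cost is at least $\frac{16}3+\frac14$:

- With an upward impulse, this follows from (19).
- With no impulse, the cost is $19/3$.
- With two or more downward impulses, the cost is at least $8$.
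- With one downward impulse and no upward impulse, write $x^2=1-(1-x^2)^++(x^2-1)^+$. The occupation bound and $X^0(\eta+s)\le-\frac32+s$ give cost at least
$$4+4-\frac83+\int_0^{1/2}\Big[\big(\tfrac32-s\big)^2-1\Big]ds=\frac{16}3+\frac7{24}.$$

By (18), the band policy has cost at least $\frac{16}3+\frac14+\frac{9\eta}4-o(1)$.

Instead, jump up to $-T/4$ immediately and apply the impulse $-T/2$ at time $T/2$. The reduced cost of this schedule is
$$\frac14+4+\frac{T^3}{48}=\frac{16}3+\frac14+\eta+\frac{\eta^2}4+\frac{\eta^3}{48},$$
which is strictly smaller. For small $\varepsilon$, the band policy is therefore not optimal. □

## References

1. Ben-Ari, I., Panzo, H., Tripp, E.: Efficient coupling for random walk with redistribution. arXiv:1410.8234 (2014)
2. Chen, X., Simchi-Levi, D.: A new approach for the stochastic cash balance problem with fixed costs. Probab. Eng. Inf. Sci. **23**(4), 545–562 (2009)
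3. Constantinides, G.M., Richard, S.F.: Existence of optimal simple policies for discounted-cost inventory and cash management in continuous time. Oper. Res. **26**(4), 620–636 (1978)
4. Dai, J.G., Yao, D.: Brownian inventory models with convex holding cost, Part 2: Discount-optimal controls. Stoch. Syst. **3**(2), 500–573 (2013)
5. Harrison, J.M., Sellke, T.M., Taylor, A.J.: Impulse control of Brownian motion. Math. Oper. Res. **8**(3), 454–466 (1983)
6. Helmes, K., Stockbridge, R.H., Zhu, C.: Impulse control of standard Brownian motion: discounted criterion. In: System Modeling and Optimization. IFIP AICT, vol. 443. Springer (2014)
7. Kolb, M., Wübker, A.: On the spectral gap of Brownian motion with jump boundary. Electron. J. Probab. **16** (2011), arXiv:1101.3556
8. Kushner, H.J., Dupuis, P.: Numerical Methods for Stochastic Control Problems in Continuous Time, 2nd edn. Springer, New York (2001)
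9. Neave, E.H.: The stochastic cash balance problem with fixed costs for increases and decreases. Manage. Sci. **16**(7), 472–490 (1970)
10. Scarf, H.: The optimality of (S, s) policies in the dynamic inventory problem. In: Mathematical Methods in the Social Sciences, pp. 196–202. Stanford University Press (1960)
11. Veinott, A.F.: On the optimality of (s, S) inventory policies: new conditions and a new proof. SIAM J. Appl. Math. **14**(5), 1067–1083 (1966)
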